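# Deep ReLU Networks and hp-Finite Elements for Convection–Diffusion Problems in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential approximation rates are proved for singularly perturbed convection–diffusion–reaction problems with analytic data. Two settings are covered. The first is a polytope of any dimension $d\ge2$ with a wind of constant direction. The second is a plane curvilinear polygon with a wind that has a stream function and may have closed streamlines, nondegenerate stagnation points and boundary tangencies of any order. In both, the solution extends holomorphically to a complex neighbourhood that does not depend on the diffusion parameter $\eta$, with bounds independent of $\eta$. As a consequence, ReLU networks of size $M$ achieve the error $C\exp(-\gamma M^{1/(2d)})$ in $L^2$, uniformly in $\eta$, and accuracy $\varepsilon$ in $H^1$ with size $O(\log^{2d}(1/(\eta\varepsilon)))$. On polytopes, the same bounds hold for a conforming $hp$-finite element space that does not depend on $\eta$. The proofs need neither asymptotic expansions nor compatibility conditions at corners.

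**Keywords:** Deep neural networks, $hp$-finite element methods, convection–diffusion, boundary layers, exponential convergence

**Subject Classification:** 35B25, 41A25, 65N30

## 1 Introduction

Opschoor, Petersen and Schwab [20] showed that deep ReLU neural networks (NNs) reproduce, in Sobolev norms, the convergence rates of $hp$-finite element methods on an interval. They obtained exponential rates for two model functions, a point singularity and an exponential boundary layer. Both stand for components of solutions of elliptic problems in several variables. The standard problem in which they occur together is

$$-\eta\operatorname{div}(a\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega\subset\mathbb R^d,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

with small $\eta>0$. Its solution has outflow layers of width $\eta$, layers of width $\sqrt\eta$ along characteristic boundaries, interior layers issuing from corners, and corner and edge singularities. We ask whether exponential rates survive when all of these interact.

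For finite elements in one dimension, the answer is positive [24, 19]. It is also positive for $b=0$ in plane domains with analytic boundary [18] and in curvilinear polygons [17, 4]. The plane results rest on asymptotic expansions with control of all derivatives of each term. For $b\ne0$ and $d=2$, $hp$-methods were studied in [8], but the solution decompositions available to us control finitely many derivatives on special domains; see [23, 15] for rectangles and [14] for the disc. We know of no proof of an exponential rate, robust in $\eta$, for general solutions of (1.1) with $b\neq0$ on a square, or with $b=0$ on a polyhedron.

For NNs, robust rates have been proved for two-point boundary value problems [21, 22, 27]. Networks enriched with leading-order layer terms are used in [9] for reaction–diffusion problems on convex polygons. Without a small parameter, the rate $\exp(-\gamma M^{1/(2d+1)})$ is known for corner and edge singularities when $d=2,3$ [16].

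### Main Results

We consider (1.1) with $b=\mu b_0$, for all $\eta\in(0,1]$ and $\mu\in[0,1]$, in two settings that are made precise in Section 2.2. In Setting (P), $\Omega$ is a Lipschitz polytope in any dimension, the data are piecewise analytic, and $b_0$ has constant direction. In Setting (F), $\Omega$ is a curvilinear polygon and $b_0$ is a variable plane wind with a stream function.

Theorems 3.3 and 3.5 establish analytic regularity of $u$, uniformly in $\eta$ and $\mu$. On a polytope, the complex neighbourhood on which $u$ is controlled degenerates only at finitely many hyperplanes. These carry the boundary, the interfaces of the data, and the shadows that their intersections cast along the wind.

Theorem 5.3 then gives, in both settings and for every $p\in\mathbb N$, a ReLU NN $\Phi_p$ of size at most $Cp^{2d}$ with

$$\|u-\mathrm R(\Phi_p)\|_{L^2(\Omega)}\le Ce^{-\gamma p},\qquad \|u-\mathrm R(\Phi_p)\|_{H^1(\Omega)}\le C\eta^{-3/2}e^{-\gamma p}.$$

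The constants do not depend on $\eta$ or $\mu$. Thus $\eta$ enters the size needed for a given $H^1$-accuracy only through $\log(1/\eta)$, as it does for the single layer function in [20, Theorem 5.15].

Theorem 4.3 gives the same bounds for $hp$-finite elements on polytopes. It also shows that the Galerkin method without stabilization reaches $H^1$-accuracy $\varepsilon$ with $O(\log^{2d}(1/(\eta\varepsilon)))$ unknowns.

We obtain regularity by pulling (1.1) back along a family of self-maps of $\Omega$ and making the parameter of the family complex. This device is known from analytic dilations and distortions [1, 12], from parabolic regularity theory [2], and from shape holomorphy [6]. The difficulty here is that a complex deformation makes the wind complex, which in general destroys stability as $\eta\to0$. We overcome it with deformations that follow the streamlines: a displacement across the wind on the scale $\delta$ is maintained over the distance $\mu\delta^2/\eta$ along the wind. The remaining error is absorbed by a bounded weight in the test function, a classical tool for convection-dominated problems [13].

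### Outline

Section 2 fixes the NN formalism and the boundary value problems. Section 3 contains the regularity theory. Section 4 treats $hp$-approximation and Section 5 the ReLU emulation. Section 6 lists what remains open.

### Notation

The letters $C,\gamma,\theta,\sigma$ denote positive constants which may change from line to line. They may depend on $\Omega,a,b_0,c,f$, but never on $\eta$, $\mu$, $p$, $h$ or the base point of a construction. The dot product is bilinear, $|s|$ is the maximum norm of a parameter $s\in\mathbb C^d$, and $d_\Omega:=\operatorname{dist}(\cdot,\partial\Omega)$. We fix a smooth, even $\phi:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$.

We extend $u$ by zero. For $0<h\le1$ we define the entire function

$$u^h:=E_h*u,\qquad E_h(z):=(\pi h^2)^{-d/2}\exp(-z\cdot z/h^2).$$

Given a finite set $\mathcal H$ of nonconstant affine functions, $\Gamma$ is the union of their zero sets and $r(x):=\min\{1,\operatorname{dist}(x,\Gamma)\}$. For real $x\notin\Gamma$ we put

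$$\mathcal B_\theta(x):=\{z\in\mathbb C^d:\ |z-x|<\theta,\ \ |\ell(z)-\ell(x)|<\theta|\ell(x)|\ \text{ for all }\ell\in\mathcal H\}.$$

This set is thin across nearby hyperplanes and long in the directions parallel to them. When $\mathcal H$ consists of the barycentric coordinates of a simplex $K$, we write $\mathcal B^K_\theta(x)$.

## 2 Neural Networks and Boundary Value Problems

### 2.1 ReLU Calculus

We use the formalism of [20, Section 2]. A NN $\Phi$ is a finite sequence of affine maps. Its realization $\mathrm R(\Phi)$ is their composition, with $\varrho(t)=\max\{0,t\}$ applied componentwise between consecutive maps. The depth $L(\Phi)$ is the number of maps, and the size $M(\Phi)$ is the number of nonzero weights and biases.

Sizes add, up to an absolute factor, when networks are concatenated or when networks of equal depth are put in parallel. Carrying a number through a layer costs $O(1)$ weights. Every continuous, piecewise affine function with finitely many pieces is the realization of a NN [3].

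**Proposition 2.1** ([28, 25]; see [20, Proposition 4.1]). *For $R\ge1$ and $\delta\in(0,\frac12)$ there is a NN of size and depth at most $C\log(R/\delta)$ whose realization $\widetilde\times$ has the following properties. On $[-R,R]^2$, the function $\widetilde\times(x,y)-xy$ and its first partial derivatives are bounded by $\delta$. Moreover, $\widetilde\times(x,0)=\widetilde\times(0,y)=0$ for all real $x,y$.*

### 2.2 Convection–Diffusion Problems

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The data are real, $a$ is symmetric, and $b=\mu b_0$. For some $c_0>0$ we assume

$$a\ge c_0I,\qquad c\ge c_0,\qquad c-\tfrac12\operatorname{div}b_0\ge c_0 .$$

Then $c-\frac12\operatorname{div}b\ge c_0$ for all $\mu\in[0,1]$. The solution $u\in H^1_0(\Omega)$ is defined by

$$B(u,v):=\int_\Omega\eta\,a\nabla u\cdot\nabla\bar v+(b\cdot\nabla u)\bar v+cu\bar v=\int_\Omega f\bar v\qquad\text{for all }v\in H^1_0(\Omega;\mathbb C).$$

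In both settings below, $\rho$ is positive and analytic near $\overline\Omega$.

**Setting (P).** The wind is $b_0=\rho e_d$. There is a finite set $\mathcal H_0$ of nonconstant affine functions whose zero sets cover $\partial\Omega$ and cut $\Omega$ into open *pieces*. On each piece, $a,c,f$ agree with functions that are analytic near its closure.

**Setting (F).** Here $d=2$, and $\partial\Omega$ consists of finitely many *sides*, which are regular arcs, analytic up to and including their endpoints. The wind is $b_0=\rho\nabla^\perp\psi$, and $a,c,f,\psi$ are analytic near $\overline\Omega$. The critical points of $\psi$ in $\overline\Omega$ are nondegenerate, and $\psi$ is constant on every side that contains one. The only piece is $\Omega$.

Setting (F) includes a constant wind in any Lipschitz curvilinear polygon, and the recirculating flow $\psi=(1-x_1^2)(1-x_2^2)$ on $(-1,1)^2$. It also includes every analytic wind with two positive components on the closed unit square. In that case $\psi$ labels each streamline by its intersection with the line $x_1+x_2=1$.

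We use Hardy's inequality $\|v/d_\Omega\|_{L^q}\le C\|\nabla v\|_{L^q}$ on $W^{1,q}_0(\Omega)$, $1<q<\infty$, and the following bounds.

**Lemma 2.2.** *The solution $u$ is continuous in $\Omega$. There is $q>2$, independent of $\eta$ and $\mu$, such that $\|u\|_{L^\infty}\le C$ and $\|\nabla u\|_{L^q}\le C\eta^{-3/2}$.*

*Proof.* Continuity and $|u|\le\|f\|_{L^\infty}/c_0$ follow from the De Giorgi–Nash theorem and the weak maximum principle [10, Chapter 8]. Testing with $u$ gives $\|\nabla u\|_{L^2}\le C\eta^{-1/2}$, so that $\|\operatorname{div}(a\nabla u)\|_{L^2}\le C\eta^{-3/2}$. For bounded elliptic $a$ on a Lipschitz domain, $v\mapsto v-\operatorname{div}(a\nabla v)$ is an isomorphism $W^{1,q}_0\to W^{-1,q}$ for $q>2$ close to $2$ [11]. For such $q$, also $L^2\subset W^{-1,q}$. □

## 3 Holomorphy by Deformation of the Domain

We first give a criterion under which (1.1) remains stable after a complex change of variables. We then construct such changes of variables in each setting.

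### 3.1 Stability of Complex Deformations

**Definition 3.1.** *Let $\Omega'\supset\overline\Omega$ be open. A* deformation *is a holomorphic map $s\mapsto T_s$ from $\{s\in\mathbb C^d:|s|<\sigma\}$ to the Lipschitz maps $\Omega'\to\mathbb C^d$ with two properties. The supremum and the Lipschitz constant of $T_s-\mathrm{id}$ are at most $C|s|$. For real $s$, the map $T_s$ sends $\Omega$ and each piece onto themselves.*

For small $s$, the data can be composed with $T_s$, using at $x$ the holomorphic extension from the piece containing $x$. With $J_s:=\det DT_s$, put

$$a_s:=J_s\,DT_s^{-1}(a\circ T_s)DT_s^{-\top},\quad b_s:=\operatorname{adj}(DT_s)\,b\circ T_s,\quad c_s:=J_s\,c\circ T_s,\quad f_s:=J_s\,f\circ T_s .$$

Let $B_s$ be the form $B$ with these coefficients.

**Proposition 3.2.** *Let $T_s$ be a deformation. Suppose there are complex functions $m_s\in W^{1,\infty}(\Omega)$ and real functions $G\in W^{1,\infty}(\Omega)$, $0\le\lambda\in L^\infty(\Omega)$ such that, almost everywhere,*

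$$|m_s-1|\le C|s|,\qquad \eta|\nabla m_s|^2+\eta^{-1}|m_sb_s-b|^2\le C|s|^2\big(1+\lambda+\eta d_\Omega^{-2}\big), \tag{3.1}$$

$$|G|\le C,\qquad b\cdot\nabla G\ge C^{-1}\lambda-C,\qquad \eta|\nabla G|^2\le C(1+\lambda). \tag{3.2}$$

*Then the following hold, with new constants $\sigma,C$ that depend only on the data and the given constants.*

*(i) For $x\in\Omega'$, $|s|<\sigma$ and $\zeta\in\mathbb C^d$ with $|\zeta|\le h$, we have $|u^h(T_s(x)+\zeta)|\le Ch^{-d/2}$.*

*(ii) Every set $A\subset\Omega$ of positive measure contains a point $x$ for which $s\mapsto u(T_s(x))$ extends holomorphically from real $s$ to $|s|<\sigma$, with modulus at most $C|A|^{-1/2}$.*

*Proof.* **Step 1.** Let $N(v)^2:=\int_\Omega\eta|\nabla v|^2+(1+\lambda)|v|^2$, and let $\omega:=e^{-\kappa G}$ with $0<\kappa\le1$. For $v\in H^1_0$, integration by parts gives

$$\operatorname{Re}B(v,\omega v)=\int_\Omega\omega\Big[\eta\,a\nabla v\cdot\nabla\bar v+\big(c-\tfrac12\operatorname{div}b+\tfrac\kappa2\,b\cdot\nabla G\big)|v|^2-\kappa\eta\operatorname{Re}(\bar v\,a\nabla v\cdot\nabla G)\Big].$$

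By (3.2), the last term in brackets has modulus at most $\frac12c_0\eta|\nabla v|^2+C\kappa^2(1+\lambda)|v|^2$. Hence, for a small fixed $\kappa$,

$$\operatorname{Re}B(v,\omega v)\ge C^{-1}N(v)^2.$$

The difference $B_s(v,\bar m_s\omega v)-B(v,\omega v)$ is the integral of

$$\eta(m_sa_s-a)\nabla v\cdot\nabla(\omega\bar v)+\eta\omega\bar v\,a_s\nabla v\cdot\nabla m_s+\omega\bar v\,(m_sb_s-b)\cdot\nabla v+\omega(m_sc_s-c)|v|^2 .$$

We have $|a_s-a|+|c_s-c|\le C|s|$. By (3.1), (3.2) and Hardy's inequality, the integral therefore has modulus at most $C|s|N(v)^2$. So $(v,w)\mapsto B_s(v,\bar m_s\omega w)$ is coercive for $|s|<\sigma$, after $\sigma$ is decreased.

Multiplication by $\bar m_s\omega$ is an automorphism of $H^1_0$. By the Lax–Milgram lemma, the problem $B_s(u_s,v)=\int f_s\bar v$ has a unique solution, and

$$\|u_s\|_{L^2}\le N(u_s)\le C .$$

Since $B_s$ and $f_s$ are holomorphic in $s$, so is $u_s$. For real $s$, a change of variables shows that $u_s=u\circ T_s$.

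**Step 2.** For real $s$,

$$u^h(T_s(x)+\zeta)=\int_\Omega E_h\big(T_s(x)-T_s(y)+\zeta\big)\,u_s(y)J_s(y)\,dy .$$

Both sides are holomorphic in $s$, so the identity persists for complex $s$. (Gaussians are used in this way in [5].) For small $\sigma$, the argument $z$ of $E_h$ differs from $x-y$ by at most $\frac1{10}|x-y|+h$. Thus $\operatorname{Re}(z\cdot z)\ge\frac12|x-y|^2-Ch^2$, and the Cauchy–Schwarz inequality gives (i).

**Step 3.** Expand $u_s=\sum_{k\in\mathbb N_0^d}s^ku_k$ in $L^2$. By Cauchy's estimates, $F:=\sum_k(\sigma/2)^{|k|}|u_k|$ satisfies $\|F\|_{L^2}\le C$. Hence $F\le C|A|^{-1/2}$ on a subset of $A$ of positive measure. For almost every $x$ in this subset, $u(T_s(x))=\sum_ks^ku_k(x)$ for all rational $s$ with $|s|<\sigma/2$. By continuity the same holds for all real $s$ in this range. This proves (ii). □

The deformations below are built from a bounded number of bumps. To a bump of width $\delta\in(0,1]$ across the wind we assign a length $\Delta$ along the wind and a cost $\nu$:

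$$\Delta:=\max\Big\{\delta,\frac{\mu\delta^2}\eta\Big\},\qquad \nu:=\frac{\mu^2\delta^2}{\eta\Delta^2}=\min\Big\{\frac\eta{\delta^2},\frac{\mu^2}\eta\Big\}. \tag{3.3}$$

We call the bump *convective* if $\mu\delta\ge\eta$. In that case $\nu=\eta\delta^{-2}=\mu/\Delta$. In all cases $\nu\Delta\le\mu$.

For $W\subset\mathbb R$ with $|W|\le C\Delta$, let $G_W(t):=(\nu/\mu)\,|W\cap(-\infty,t)|$, with $G_W:=0$ if $\mu=0$. Then

$$0\le G_W\le C,\qquad \mu G_W'=\nu\mathbf 1_W,\qquad \eta|G_W'|^2\le\nu\mathbf 1_W . \tag{3.4}$$

### 3.2 Polytopes

In Setting (P), write $x=(x',x_d)$. After scaling, each member of $\mathcal H_0$ either is independent of $x_d$ or has the form $x_d-g(x')$. Let $\mathcal H$ consist of $\mathcal H_0$ and all nonconstant differences $g-\tilde g$ of such functions $g$. The added hyperplanes are the shadows mentioned in the introduction. Fix an open cube $Q\supset\overline\Omega$.

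**Theorem 3.3.** *In Setting (P) there are $C,\theta>0$, independent of $\eta$ and $\mu$, such that for every $x^0\in\Omega\setminus\Gamma$ the solution extends holomorphically to $\mathcal B_\theta(x^0)$, with*

$$|u(z)|\le C\,r(x^0)^{-d/2}\qquad\text{for }z\in\mathcal B_\theta(x^0).$$

*Moreover, $|u^h(z+\zeta)|\le Ch^{-d/2}$ for all $x^0\in Q\setminus\Gamma$, $z\in\mathcal B_\theta(x^0)$ and $|\zeta|\le h$.*

*Proof.* Fix $x^0\in Q\setminus\Gamma$, and let $A_0$ be the ball of radius $r(x^0)/2$ about it. Define

$$\|w\|^2:=|w|^2+\sum_{\ell\in\mathcal H}\frac{|\nabla\ell\cdot w|^2}{\ell(x^0)^2}.$$

Let $w\in\mathbb R^d$ with $\|w\|=1$. In Steps 1 and 2 we construct a field $V=(V',V_d)$ on $\mathbb R^d$ with $\|V\|_{W^{1,\infty}}\le C$ which equals $w$ on $A_0$ and is tangent to every hyperplane of $\Gamma$.

**Step 1 (across the wind).** Let $\ell_1,\dots,\ell_n$ be the members of $\mathcal H$ that are independent of $x_d$. Order them so that $\delta_i:=\min\{1,\operatorname{dist}(x^0,\{\ell_i=0\})\}$ is nondecreasing, and put $\delta_{n+1}:=1$. Define $\Delta_i,\nu_i$ by (3.3).

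For $1\le i\le n+1$, let $P_i$ be the orthogonal projection of $\mathbb R^{d-1}$ onto the vectors orthogonal to $\nabla\ell_1,\dots,\nabla\ell_{i-1}$, and let $P_{n+2}:=0$. The vectors $w^i:=(P_i-P_{i+1})w'$ sum to $w'$. We have $|w^{n+1}|\le1$, and for $i\le n$

$$|w^i|\le|(I-P_{i+1})w'|\le C\max_{l\le i}|\nabla\ell_l\cdot w|\le C\delta_i .$$

Define

$$\beta^i(x):=\phi\Big(\frac{|x'-(x^0)'|}{\delta_i}\Big)\,\phi\Big(\frac{x_d-x^0_d}{\Delta_i}\Big)\,w^i,\qquad V':=\sum_{i=1}^{n+1}\beta^i .$$

Then $V'=w'$ on $A_0$. With $D'$ the derivative in $x'$,

$$|D'\beta^i|\le C,\qquad|\nabla D'\beta^i|\le C/\delta_i,\qquad|\partial_d\beta^i|\le C\delta_i/\Delta_i\le C. \tag{3.5}$$

On $\{\ell_l=0\}$ we have $\nabla\ell_l\cdot\beta^i=0$. For $l<i$ this follows from the choice of $w^i$, and for $l\ge i$ the field $\beta^i$ vanishes there. Since $V'$ is Lipschitz,

$$|\nabla\ell_l\cdot V'(x)|\le C|\ell_l(x)|\qquad\text{for all }x\text{ and }l. \tag{3.6}$$

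**Step 2 (along the wind).** Prescribe $V_d:=\nabla g\cdot V'$ on each hyperplane $\{x_d=g(x')\}$ of $\mathcal H_0$, and $V_d:=w_d$ on $A_0$. We check that these values are consistent and Lipschitz.

Let $x$ and $\tilde x$ lie on the graphs of $g$ and $\tilde g$. Either $g-\tilde g$ is constant or (3.6) applies to it. Therefore

$$|\nabla g\cdot V'(x)-\nabla\tilde g\cdot V'(\tilde x)|\le C|(g-\tilde g)(x')|+C|x-\tilde x|\le C|x-\tilde x| .$$

If instead $x\in A_0$ and $\ell=x_d-\tilde g(x')$, then $|\nabla \ell\cdot w|\le|\ell(x^0)|\le C|x-\tilde x|$. Therefore

$$|w_d-\nabla\tilde g\cdot V'(\tilde x)|\le|\nabla\ell\cdot w|+C|V'(x)-V'(\tilde x)|\le C|x-\tilde x| .$$

McShane's theorem extends $V_d$ to $\mathbb R^d$ with the same supremum and Lipschitz constant.

**Step 3 (the deformation).** Apply this construction to a basis $w_1,\dots,w_d$ that is orthonormal for $\|\cdot\|$. Denote the resulting fields by $V^{(k)}$, and put $T_s:=\mathrm{id}+\sum_ks_kV^{(k)}$.

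For small real $s$, the map $T_s$ is the identity plus a contraction, both on $\mathbb R^d$ and on each hyperplane of $\Gamma$. It is thus a homeomorphism of each of these sets. By continuity in $s$, it preserves every component of $\mathbb R^d\setminus\Gamma$. Hence it is a deformation.

Write the first $d-1$ components of $T_s-\mathrm{id}$ as $\beta_s=\sum_i\beta^i_s$. Each $\beta^i_s$ satisfies (3.5) with an additional factor $|s|$. The transformed wind is

$$b_s=\mu\,(\rho\circ T_s)\,\big(-\operatorname{adj}(I+D'\beta_s)\,\partial_d\beta_s,\ \ \det(I+D'\beta_s)\big).$$

No derivative of the last component of $T_s$ occurs here, which is why a Lipschitz extension was enough in Step 2. Choose

$$m_s:=\frac{\rho}{\rho\circ T_s}\,\det\Big(I+\sum_{i\text{ convective}}D'\beta^i_s\Big)^{-1}.$$

Let $W_i:=[x^0_d-\Delta_i,x^0_d+\Delta_i]$. Nonconvective bumps have $\delta_i/\Delta_i=1$, so

$$|m_sb_s-b|\le C\mu|s|\sum_i\frac{\delta_i}{\Delta_i}\mathbf 1_{W_i}(x_d),\qquad|\nabla m_s|\le C|s|\Big(1+\sum_{i\text{ convective}}\frac{\mathbf 1_{W_i}(x_d)}{\delta_i}\Big).$$

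By (3.3), condition (3.1) holds with $\lambda:=\sum_i\nu_i\mathbf 1_{W_i}(x_d)$. By (3.4), condition (3.2) holds with $G:=\sum_iG_{W_i}(x_d)$.

**Step 4.** Let $A\subset A_0$ be the ball of radius $\theta r(x^0)$ about $x^0$. For $x\in A$ and $z\in\mathcal B_\theta(x^0)$ we have $\|z-x\|\le C\theta$. Hence $z=x+\sum_ks_kw_k=T_s(x)$, where $s$ is an affine function of $z$ with real coefficients and $|s|\le C\theta$. For small $\theta$, both assertions follow from Proposition 3.2. □

**Remark 3.4.** The shadows cannot be omitted. On the unit square with $a=I$, $b=(1,1)$ and $c=f=1$, the solutions converge as $\eta\to0$ to $1-e^{-\min\{x_1,x_2\}}$. By Montel's theorem, they have no uniformly bounded holomorphic extensions across the diagonal.

### 3.3 Plane Flows

In Setting (F) the same description holds in local coordinates. Near a tangency, one coordinate has to be raised to a power.

**Theorem 3.5.** *In Setting (F), let $x_*\in\overline\Omega$. There are analytic coordinates $(X,Y)$ centred at $x_*$, a closed square $Q_*$ about the origin, and a function $U(X)$ with $U(0)=0$ that is analytic and strictly monotone on each closed half-axis near $0$, with the following property.*

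*On either half $\pm X\ge0$ of $Q_*$, regard $u$ and $u^h$ as functions of $y=(U(X),Y)$, and let $\mathcal H=\{y_1,y_2,y_1-y_2\}$. For every such point $y^0\notin\Gamma$, the function $u^h$ extends holomorphically to $\mathcal B_\theta(y^0)$, with modulus at most $Ch^{-1}$. If $y^0$ represents a point of $\Omega$, then $u$ extends as well, with modulus at most $C/r(y^0)$. The coordinates and constants do not depend on $\eta$ or $\mu$.*

*Proof.* Call a side *characteristic* if $\psi$ is constant on it. The *special points* are $x_*$, the endpoints of the sides, the critical points of $\psi$ in $\overline\Omega$, and the points where $b_0$ is tangent to a noncharacteristic side. They form a finite set. Let $S$ be its image under $\psi$.

Consider holomorphic families $H_s=\mathrm{id}+\beta_s:\mathbb R\to\mathbb C$ that are real for real $s$, with $\|\beta_s\|_{W^{1,\infty}}\le C|s|$ and $\beta_s=0$ on $S$. A *lift* of $H_s$ on an open set is a holomorphic family $T_s$ with

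$$\|T_s-\mathrm{id}\|_{W^{1,\infty}}\le C|s|,\qquad\psi\circ T_s=H_s\circ\psi,$$

which for real $s$ is real, fixes the special points, and keeps the points of each side on that side.

**Step 1 (local lifts).** We construct a lift near each point of $\overline\Omega$. In each case we subtract a constant, so that $\psi$ vanishes at that point.

At a point that is not special, choose coordinates with $Y=\psi$ in which the boundary, if present, is $X=0$ or $Y=0$. Then $(X,H_s(Y))$ is a lift.

At a special point with $\nabla\psi\ne0$, again take $Y=\psi$. If two sides meet there at an angle other than $\pi$, at least one is transversal to the level curve, and we choose $X$ to vanish on it. Otherwise we choose $\{X=0\}$ transversal to the boundary, if present. We orient $X$ so that $b_0\cdot\nabla X>0$.

Each open half-plane $\pm X>0$ now contains at most one boundary arc near the origin, and that arc is the graph of an analytic function of $X$. If this function exists and is not identically zero, call it $U$. Otherwise put $U(X):=X$ on that half. We claim that

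$$(X,Y)\mapsto\big(U^{-1}(H_s(U(X))),\ H_s(Y)\big)$$

is a lift, with the branch of $U^{-1}$ taken near $X$. It preserves the curves $X=0$, $Y=0$ and $Y=U(X)$. On each half we can write $U=\pm\xi^k$ with an analytic coordinate $\xi$. The first component then reads $\xi\mapsto\xi\,(1+\beta_s(U)/U)^{1/k}$. Its derivative is $1+O(|s|)$, because

$$\xi\frac{d}{d\xi}\frac{\beta_s(U)}U=k\Big(\beta_s'(U)-\frac{\beta_s(U)}U\Big)=O(|s|).$$

At a critical point, the analytic Morse lemma gives coordinates $x=(X,Y)$ with $\psi=XY$ or $\psi=\pm(X^2+Y^2)$. In these coordinates take $x\mapsto x+t(x)\nabla\psi(x)$, where $t$ is the small root of

$$t\,|\nabla\psi|^2+t^2\,\psi(\nabla\psi)=\beta_s(\psi).$$

Dividing by $|\nabla\psi|^2\simeq|x|^2$ shows that $|t|+|x||\nabla t|\le C|s|$. Also $t=0$ on $\{\psi=0\}$, which contains the nearby boundary. So this map is a lift.

**Step 2 (gluing).** Cover $\overline\Omega$ by finitely many small discs $O_i$, with lifts $T^i_s$ defined near their closures. We can arrange that each special point is the centre of one disc and has a neighbourhood that meets no other disc.

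On the overlaps, $\nabla\psi$ is bounded away from zero. Let $F_t$ be the flow of $\nabla^\perp\psi$ for small complex $t$. Locally on an overlap there is an analytic function $\Theta$ with $\nabla^\perp\psi\cdot\nabla\Theta=1$, unique up to adding a function of $\psi$. Since $\psi\circ T^i_s=\psi\circ T^k_s$, the function $t_{ik}:=\Theta\circ T^k_s-\Theta\circ T^i_s$ is well defined on $O_i\cap O_k$. It satisfies

$$T^k_s(x)=F_{t_{ik}(x)}(T^i_s(x)),\qquad t_{ik}+t_{kl}=t_{il},\qquad\|t_{ik}\|_{W^{1,\infty}}\le C|s| .$$

Take a smooth partition of unity $(\chi_k)$ subordinate to the discs, and on $O_i$ define

$$T_s(x):=F_{t_i(x)}(T^i_s(x)),\qquad t_i:=\sum_k\chi_kt_{ik}.$$

The definition does not depend on $i$, and $\psi\circ T_s=\psi\circ T_s^i$ on $O_i$.

Let $s$ be real. The flow preserves characteristic sides. On the part of a noncharacteristic side that lies in an overlap, $\psi$ is locally injective, so $t_{ik}=0$ there. Hence $T_s$ maps each side onto itself. Extend $T_s-\mathrm{id}$ to a contraction of $\mathbb R^2$ of size $O(|s|)$. Then $T_s$ is a homeomorphism of the plane that is close to the identity and preserves $\partial\Omega$, so it preserves $\Omega$. Thus $T_s$ is a deformation.

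From now on $\psi(x_*)=0$, and $O_*$ is the disc centred at $x_*$.

**Step 3 ($x_*$ is a critical point).** Use Morse coordinates and $U(X)=X$. Choose $\varphi\in C_c^\infty(\mathbb R)$ that vanishes on $S$ and equals the identity near $0$, and let $H_s:=\mathrm{id}+(e^{2s_1}-1)\varphi$. On a sufficiently small $O_*$, we replace the lift of Step 1 by a linear one. At a saddle we take $(e^{s_1+s_2}X,\,e^{s_1-s_2}Y)$. At a centre we take $e^{s_1}$ times the rotation by the angle $s_2$. Glue as in Step 2.

For every plane deformation,

$$b_s=\mu\,(\rho\circ T_s)\,\nabla^\perp(\psi\circ T_s). \tag{3.7}$$

Hence $m_s:=\rho/\big((\rho\circ T_s)\,H_s'(\psi)\big)$ satisfies $m_sb_s=b$, and Proposition 3.2 applies with $\lambda=G=0$.

Let $|x-y^0|\le\theta r(y^0)$ and $z\in\mathcal B_\theta(y^0)$. We solve $T_s(x)=z$ by taking logarithms of ratios of the coordinates $X,Y$ at a saddle, and of $X\pm iY$ at a centre. The solution is holomorphic in $z$, real for real $z$, and satisfies $|s|\le C\theta$. This proves the theorem in this case.

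**Step 4 ($x_*$ is not a critical point).** Use the coordinates and the function $U$ from Step 1. Let $(X_0,Y_0)\in Q_*$ be the base point, and write $y^0=(U_0,Y_0)$. Define

$$\varphi_1(t):=\delta_1\,\phi\Big(\frac{t-Y_0}{\delta_1}\Big),\qquad\varphi_2(t):=\delta_2\,\phi\Big(\frac{t-U_0}{\delta_2}\Big),$$

where

$$(\delta_1,\delta_2):=\begin{cases}\big(\tfrac12|Y_0|,\ \tfrac12|U_0-Y_0|\big)&\text{if }|U_0-Y_0|\le\tfrac18|Y_0|,\\[2pt] \big(\tfrac1{20}|Y_0|,\ \tfrac1{20}|U_0|\big)&\text{otherwise.}\end{cases}$$

If $Q_*$ is small, both functions vanish on $S$. They are constant within distance $r(y^0)/C$ of $U_0$ and of $Y_0$. The vectors $w_i:=(\varphi_i(U_0),\varphi_i(Y_0))$ are $(\delta_1,\delta_1),(\delta_2,0)$ in the first case and $(0,\delta_1),(\delta_2,0)$ in the second. In either case,

$$\mathcal B_\theta(y^0)\subset\{y^0+s_1w_1+s_2w_2:\ |s|\le C\theta\}. \tag{3.8}$$

Define $\Delta_i,\nu_i$ by (3.3), and fix a small constant $\Delta_0$. Call the index $i$ *global* if $\Delta_i>\Delta_0$, and *local* otherwise.

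For global $i$, put $\zeta_i:=1$. For local $i$, let $I_i:=\{X:U(X)\in\operatorname{supp}\varphi_i\}$. This set lies in at most two intervals, one on each half-axis, whose images under $U$ have length at most $2\delta_i$; we enlarge $I_i$ to the smallest such intervals. Then put

$$\zeta_i(X):=\phi\big(\operatorname{dist}(X,I_i\cup\{X_0\})/\Delta_i\big).$$

We choose first $\Delta_0$ and then $Q_*$ so small that $\delta_i\le\Delta_0$, and that for local $i$ the function $\zeta_i(X)\varphi_i(Y)$ is supported in a fixed compact neighbourhood $N\subset O_*$ of $x_*$ meeting no other disc. We extend that function by zero outside $N$. We also take $Q_*$ in the interior of $N$.

On $O_*$ use the map

$$(X,Y)\mapsto\Big(U^{-1}\Big(U(X)+\sum_is_i\varphi_i(U(X))\Big),\ \ Y+\sum_is_i\zeta_i(X)\varphi_i(Y)\Big).$$

As in Step 1, it differs from the identity by $O(|s|)$ in $W^{1,\infty}$. It preserves $X=0$ and $Y=0$. It also preserves $Y=U(X)$, because $\zeta_i=1$ on $I_i$. Outside $N$ it is a lift of $H_s:=\mathrm{id}+\sum_{i\text{ global}}s_i\varphi_i$. Step 2 therefore glues it to the lifts of $H_s$ on the other discs. The result is a deformation with

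$$\psi\circ T_s=\psi+\sum_is_i\zeta_i\varphi_i(\psi).$$

**Step 5 (stability).** For the deformation of Step 4, set

$$m_s:=\frac\rho{\rho\circ T_s}\Big(1+\sum_{i\text{ convective}}s_i\zeta_i\varphi_i'(\psi)\Big)^{-1},$$

where the local terms are again extended by zero. Let $Z_i$ be the support of $\zeta_i\varphi_i(\psi)$. We have $|\varphi_i^{(l)}|\le C\delta_i^{1-l}$ for $l\le2$, and $|\nabla\zeta_i|\le C/\Delta_i$. Thus (3.7) and (3.3) give

$$\eta|\nabla m_s|^2+\eta^{-1}|m_sb_s-b|^2\le C|s|^2\Big(1+\sum_i\nu_i\mathbf 1_{Z_i}\Big).$$

For global $i$, we have $\nu_i\le\mu/\Delta_i\le1/\Delta_0$.

For local $i$, consider first the points of $Z_i$ with $X\in I_i$, on a half where the graph of $U$ is part of $\partial\Omega$. There $d_\Omega\le C\delta_i$, so $\nu_i\le\eta\delta_i^{-2}\le C\eta d_\Omega^{-2}$. The $X$-coordinates of all other points of $Z_i$ lie in a set $W_i$ of measure at most $C\Delta_i$. Indeed, $\operatorname{supp}\zeta_i\setminus I_i$ has measure at most $6\Delta_i$, and on any remaining half $U(X)=X$, so the part of $I_i$ there has length at most $2\delta_i$.

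Fix a smooth cutoff $0\le\chi\le1$ that is supported in $O_*$ and equals $1$ on $N$. Put

$$\lambda:=\chi\sum_{i\text{ local}}\nu_i\mathbf 1_{W_i}(X),\qquad G:=\chi\sum_{i\text{ local}}G_{W_i}(X).$$

Then (3.1) holds. Condition (3.2) follows from (3.4) and $b\cdot\nabla X\ge\mu/C$.

Within distance $r(y^0)/C$ of the base point, $T_s$ acts on $y$ as the translation by $s_1w_1+s_2w_2$. We apply Proposition 3.2, with $A$ the disc of radius $\theta r(y^0)$ about the base point, and conclude by (3.8). □

## 4 hp-Finite Element Approximation

The bounds of Section 3 on $u$ degenerate at $\Gamma$, while those on $u^h$ do not. We therefore interpolate $u^h$, with $h$ exponentially small in the polynomial degree.

### 4.1 Smoothing

**Lemma 4.1.** *In both settings there is $\alpha>0$ with the following property. If $\chi$ is Lipschitz and $|1-\chi|+h|\nabla\chi|\le Ce^{-d_\Omega/(Ch)}$ in $\Omega$, then*

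$$\|u-\chi u^h\|_{L^2(\Omega)}+\eta^{3/2}\|u-\chi u^h\|_{H^1(\Omega)}\le Ch^\alpha .$$

*In particular, this holds for $\chi=1$.*

*Proof.* Theorems 3.3 and 3.5, Cauchy's estimates and compactness give $|\nabla u|+|D^2u|\le C\operatorname{dist}(\cdot,\Gamma')^{-k}$ for some fixed $k\geq1$. Here $\Gamma'\supset\partial\Omega$ is a finite union of hyperplanes or analytic arcs.

Let $|y|\le t\le1$. The points within distance $2t$ of $\Gamma'$ and within distance $1$ of $\Omega$ form a set of measure at most $Ct$. On that set we use Lemma 2.2 and Hölder's inequality, and elsewhere the mean value theorem. This gives

$$\|u(\cdot+y)-u\|_{L^2}+\eta^{3/2}\|\nabla u(\cdot+y)-\nabla u\|_{L^2}\le C\big(t^{1/2-1/q}+|y|t^{-k}\big).$$

With $t=|y|^{1/(k+1)}$, the right-hand side is at most $C|y|^\alpha$. For $|y|>1$ the same bound follows from Lemma 2.2. Integrating against $E_h(y)$ proves the claim for $\chi=1$.

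For general $\chi$, we have $\|(1-\chi)u^h\|_{L^2(\Omega)}\le Ch^{1/2}$ and

$$|\nabla((1-\chi)u^h)|\le Ce^{-d_\Omega/(Ch)}\big(|\nabla u^h|+h^{-1}|u^h-u|+|u|/d_\Omega\big).$$

The last factor has $L^q$-norm at most $C\|\nabla u\|_{L^q}$. By Hölder's inequality, the left-hand side has $L^2$-norm at most $Ch^{1/2-1/q}\eta^{-3/2}$. □

### 4.2 Interpolation on Geometric Meshes

Let $\mathcal K$ be a triangulation of a polytope $P$, with a fixed ordering of its vertices. For a simplex $K$ with ordered vertices $z_0,\dots,z_d$, we use the Duffy map [7]

$$F_K(t):=z_0+\sum_{i=1}^dS_i\,(z_i-z_{i-1}),\qquad S_i:=t_1\cdots t_i,\quad S_0:=1,\quad t\in[0,1]^d .$$

The $S_i$ are affine coordinates on $K$. The barycentric coordinates are $S_i(1-t_{i+1})$, $0\le i\le d$, with $t_{d+1}:=0$.

Partition $[0,1]$ into $2p$ elements by the nodes $2^{-j}$ and $1-2^{-j}$, $1\le j\le p$. Let $\mathcal S_p$ be the space of continuous, piecewise polynomials of degree $p$ on this partition. Define

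$$V_p(P):=\{v\in C(\overline P):\ v\circ F_K\in\mathcal S_p^{\otimes d}\text{ for all }K\in\mathcal K\},\qquad\dim V_p(P)\le Cp^{2d}.$$

For continuous $g$, let $\Pi_pg$ be obtained by tensor product interpolation of each $g\circ F_K$ in the Clenshaw–Curtis points of the elements. These points include the endpoints, and their Lebesgue constant is $O(\log(p+1))$.

To see that $\Pi_pg\in V_p(P)$, note that a function on the cube factors through $F_K$ exactly when, for each $i$, its restriction to $t_i=0$ is independent of $t_{i+1},\dots,t_d$. Interpolation preserves this property. Further, the restrictions of $F_K$ to $t_i=1$ and to $t_d=0$ are the Duffy maps of the facets of $K$. So the trace of $\Pi_pg$ on any face is determined by that of $g$. In particular, $\Pi_p$ preserves zero boundary values.

For a function $v$ on $K$ and $\hat v:=v\circ F_K$, we shall use

$$\|\nabla v\|_{L^\infty(K)}\le C\max_{1\le i\le d}\|\partial_{t_1}\cdots\partial_{t_i}\hat v\|_{L^\infty}. \tag{4.1}$$

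Indeed, $\partial_{t_i}\hat v$ vanishes when $t_l=0$ for some $l<i$. Hence $|\partial_{t_i}\hat v|/S_{i-1}$ is bounded by the $i$-th mixed derivative in (4.1). Moreover, the equations $\partial_{t_i}\hat v/S_{i-1}=\sum_{l\ge i}t_{i+1}\cdots t_l\,\partial_{S_l}v$ form a unit triangular system with bounded entries. By (4.1) and Markov's inequality,

$$\|\nabla v\|_{L^\infty(P)}\le e^{Cp}\|v\|_{L^\infty(P)}\qquad\text{for }v\in V_p(P). \tag{4.2}$$

**Lemma 4.2.** *Let $g\in C(\overline P)$. Suppose that for each $K\in\mathcal K$ and each interior point $x$ of $K$, the function $g$ extends holomorphically to $\mathcal B^K_\theta(x)$, with modulus at most $\Lambda$.*

*(i) If $g$ is Hölder continuous with a fixed exponent and constant $\Lambda$, then $\|g-\Pi_pg\|_{L^\infty}\le C\Lambda e^{-\gamma p}$.*

*(ii) Let $2^{-p}\le h\le1$. If each $g|_K$ is entire and bounded by $\Lambda$ on the complex $h$-neighbourhoods of these sets, then $\|g-\Pi_pg\|_{W^{1,\infty}}\le C\Lambda h^{-d}e^{-\gamma p}$.*

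*Proof.* By the formula for the barycentric coordinates, there is $\theta'>0$ such that $F_K$ maps each polydisc $\{|z_i-t_i|\le\theta't_i(1-t_i)\}$ into $\mathcal B^K_\theta(F_K(t))$. On every element of $[0,1]$ except the two end elements, $t(1-t)$ is at least half the element length. The corresponding discs thus cover a Bernstein ellipse of that element with a fixed parameter. A function that is holomorphic and bounded by $1$ on a product of such ellipses is approximated to $Ce^{-\gamma p}$ by its Chebyshev series, truncated at degree $p-1$ in each variable.

(i) Replace each argument of $\hat g:=g\circ F_K$ by the nearest point of $[2^{-p},1-2^{-p}]$. This changes $\hat g$ by at most $C\Lambda e^{-\gamma p}$. On every product of elements, the new function is constant in the variables that lie in end elements, and holomorphic on the ellipses in the others. The bound on the Lebesgue constant gives the claim.

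(ii) Now $\hat g$ is bounded by $\Lambda$ on the polydiscs of radii $\theta'(t_i(1-t_i)+h)$, for a smaller $\theta'$. For $k\in\{0,1\}^d$, Cauchy's estimates bound $\partial^k\hat g$ by $C\Lambda h^{-d}$ on the polydiscs of half these radii. These cover fixed Bernstein ellipses of all elements, including the end elements.

On one element, the derivative of the interpolant of $v$ equals $\Pi'v'$, where $\Pi'$ is a projection onto polynomials of degree $p-1$. By Markov's inequality its $L^\infty$-norm is at most $Cp^3$, whatever the element length. Hence $\partial^k$ of the interpolation error is at most $Cp^{3d}\Lambda h^{-d}e^{-\gamma p}$. Apply (4.1) and decrease $\gamma$. □

If the interior of $K$ avoids $\Gamma$, then each $\ell\in\mathcal H$ is, up to sign, a nonnegative combination of the barycentric coordinates. Consequently

$$\mathcal B^K_{\theta/C}(x)\subset\mathcal B_\theta(x). \tag{4.3}$$

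### 4.3 Robust Exponential Convergence

In Setting (P), triangulate $\overline Q$ so that the interiors of the $d$-simplices avoid $\Gamma$, and subdivide once barycentrically. This also triangulates $\Omega$, and a simplex with all vertices on $\partial\Omega$ lies in $\partial\Omega$. Let $D$ be the continuous, piecewise affine function that equals $1$ at the vertices inside $\Omega$ and vanishes outside $\Omega$. Then $D\simeq d_\Omega$ in $\Omega$. Put $V_p^0:=V_p(\Omega)\cap H^1_0(\Omega)$.

**Theorem 4.3.** *In Setting (P), $\dim V_p^0\le Cp^{2d}$, and for all $\eta\in(0,1]$, $\mu\in[0,1]$ and $p\in\mathbb N$ there is $v\in V^0_p$ with*

$$\|u-v\|_{L^2(\Omega)}\le Ce^{-\gamma p},\qquad\|u-v\|_{H^1(\Omega)}\le C\eta^{-3/2}e^{-\gamma p}.$$

*The Galerkin solution $u_p\in V_p^0$ of (1.1) satisfies $\|u-u_p\|_{H^1(\Omega)}\le C\eta^{-5/2}e^{-\gamma p}$.*

*Proof.* Let $g:=(1-e^{-D/h})u^h$. On each simplex, $D$ is a nonnegative combination of the barycentric coordinates. Hence $\operatorname{Re}D\ge-Ch$ on the $h$-neighbourhood of $\mathcal B^K_\theta(x)$. By Theorem 3.3 and (4.3), Lemma 4.2(ii) applies to $g$ with $\Lambda=Ch^{-d/2}$. For $v:=\Pi_pg\in V_p^0$, this and Lemma 4.1 give

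$$\|u-v\|_{L^2}+\eta^{3/2}\|u-v\|_{H^1}\le C\big(h^\alpha+h^{-3d/2}e^{-\gamma p}\big).$$

Choose $h=e^{-\gamma'p}$ with $\gamma'>0$ small. Finally, $B$ is uniformly bounded on $H^1_0$ and coercive with constant $c_0\eta$, so the last assertion follows from Céa's lemma. □

## 5 ReLU Emulation

We first emulate functions of $V_p$ uniformly, with a number of weights proportional to $p^{2d}$. A second construction turns uniform accuracy into accuracy of the gradient.

**Lemma 5.1.** *Let $P\subset\mathbb R^d$, $d\ge2$, be a triangulated box. For every $v\in V_p(P)$ there is a NN $\Psi$ with*

$$\|v-\mathrm R(\Psi)\|_{L^\infty(P)}\le e^{-p}\|v\|_{L^\infty(P)},\qquad L(\Psi)\le Cp^2,\qquad M(\Psi)\le Cp^{2d}.$$

*Proof.* Assume $\|v\|_{L^\infty}=1$. By (4.2), $v$ has a Lipschitz constant $\Lambda\le e^{Cp}$. Let $\pi_K$ be the retraction onto $K$ that successively replaces $S_i$ by $\max\{0,\min\{S_i,S_{i-1}\}\}$. On $P$,

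$$v(x)=\max_{K\in\mathcal K}\big(v(\pi_Kx)-\Lambda\|x-\pi_Kx\|_1\big).$$

It therefore suffices to emulate $v$ on one simplex $K$.

For $x\in K$ and $n\in\mathbb N$, put

$$\tilde t_i:=S_i\prod_{k=0}^{n-1}\big(1+(1-S_{i-1})^{2^k}\big)\in[0,1].$$

This is division by a geometric series; compare [26]. Since $S_i\le S_{i-1}$,

$$|\tilde t_iS_{i-1}-S_i|=S_i(1-S_{i-1})^{2^n}\le2^{-n}.$$

Hence $|F_K(\tilde t)-x|\le C2^{-n}$. The formula for $\tilde t_i$ involves $O(n)$ products, whose factors and error amplification are at most $e^{Cn}$. With $n=Cp$, Proposition 2.1 emulates it to any prescribed accuracy $e^{-Cp}$ with size and depth $O(p^2)$. We clip the result to $[0,1]$. It remains to emulate $v\circ F_K$ on the cube.

A basis $(e_j)$ of $\mathcal S_p$ consists of $1$ and the powers $\xi^k$, $1\le k\le p$. Here $\xi$ runs over the affine coordinates that map the elements onto $[0,1]$, clipped to $[0,1]$. The coefficients $c_j$ of $v\circ F_K$ in the tensor basis are at most $e^{Cp}$, because the same bound holds for monomial coefficients on each element.

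All powers of one $\xi$ are produced by a binary tree of $O(p)$ products, as in [20, Lemma 4.5]. All univariate basis functions together thus cost $O(p^3)$ weights. Now write

$$v\circ F_K(t)=\sum_{j_1,\dots,j_{d-1}}e_{j_1}(t_1)\cdots e_{j_{d-1}}(t_{d-1})\Big(\sum_{j_d}c_je_{j_d}(t_d)\Big).$$

The inner sums take one affine layer with $O(p^{2d})$ weights. The remaining $O(p^{2d-2})$ products have factors at most $e^{Cp}$ and are needed to accuracy $e^{-Cp}$, so each costs $O(p)$ weights. The total is $O(p^{2d})$. □

The next lemma uses shifted grids, an idea that appears in [29].

**Lemma 5.2.** *Let $\|g\|_{W^{2,\infty}(\mathbb R^d)}\le1$, and let $\tau=2^{-n}$ be sufficiently small. Suppose that $|g-\mathrm R(\Psi)|\le\tau^2$ within distance $\sqrt d\,\tau$ of $\Omega$. Then there is a NN $\Phi$ with*

$$\|g-\mathrm R(\Phi)\|_{W^{1,\infty}(\Omega)}\le C\tau,\qquad L(\Phi)\le L(\Psi)+Cn,\qquad M(\Phi)\le C\big(M(\Psi)+L(\Psi)+n\big).$$

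*Proof.* Let $Z$ be $4\tau$-periodic, with $Z(t)=t$ on $[-\tau,\tau]$ and $Z(t)=2\tau-t$ on $[\tau,3\tau]$. On a bounded interval, $Z$ is an affinely rescaled $O(n)$-fold iterate of the tent map, and so has size and depth $O(n)$. For $j\in\{0,1,2,3\}$ put

$$N_j(t):=\tau^{-1}\varrho\big(Z(t-j\tau+\tau)\big),\qquad r_j(t):=t-Z(t-j\tau).$$

Then $N_j$ is the sum of the hat functions of the grid $\tau\mathbb Z$ at the nodes $j\tau+4\tau\mathbb Z$. On the support of each such hat, $r_j$ equals its node. Hence

$$\sum_{j\in\{0,1,2,3\}^d}N_{j_1}(x_1)\cdots N_{j_d}(x_d)\ \mathrm R(\Psi)\big(r_{j_1}(x_1),\dots,r_{j_d}(x_d)\big)$$

is the multilinear interpolant of $\mathrm R(\Psi)$. It differs from $g$ by at most $C\tau$ in $W^{1,\infty}(\Omega)$.

Replace each product by nested networks $\widetilde\times$ with $\delta=\tau^2$ and $R=4$. On a grid cell, a summand with a vanishing hat factor is still exactly zero. In every other summand, the last factor is constant and the hats have slope at most $1/\tau$. By Proposition 2.1, the replacement adds an error of at most $C\tau$ in $W^{1,\infty}$. □

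**Theorem 5.3.** *Consider Setting (P) or Setting (F). There are $C,\gamma>0$ such that for all $\eta\in(0,1]$, $\mu\in[0,1]$ and $p\in\mathbb N$ there is a ReLU NN $\Phi_p$ with*

$$\begin{aligned}\|u-\mathrm R(\Phi_p)\|_{L^2(\Omega)}&\le Ce^{-\gamma p},&\qquad L(\Phi_p)&\le Cp^2,\\ \|u-\mathrm R(\Phi_p)\|_{H^1(\Omega)}&\le C\eta^{-3/2}e^{-\gamma p},&\qquad M(\Phi_p)&\le Cp^{2d}.\end{aligned}$$

*In Setting (P), $\mathrm R(\Phi_p)$ vanishes outside $\Omega$, so the boundary condition holds exactly.*

*Proof.* For bounded $p$ the zero network suffices. Let $p$ be large and $h=e^{-\gamma'p}$, with $\gamma'>0$ small.

**Step 1.** We construct a NN $\Psi$ of size $O(p^{2d})$ and depth $O(p^2)$ such that, on a fixed neighbourhood of $\overline\Omega$,

$$|u^h-\mathrm R(\Psi)|\le Ch^{-d/2}e^{-\gamma p}. \tag{5.1}$$

Note that $|\nabla u^h|\le C/h$. In Setting (P), (5.1) follows from Theorem 3.3, (4.3), Lemma 4.2(i) and Lemma 5.1 with $P=Q$.

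In Setting (F), cover $\overline\Omega$ by the interiors of finitely many squares from Theorem 3.5. Shrink them beforehand so that the Taylor series of the coordinate functions, and of both halves of $U$, converge geometrically on them. Taylor polynomials of degree $O(p)$ then emulate these functions to any prescribed accuracy $e^{-Cp}$, with $O(p^3)$ weights and depth $O(p^2)$.

On each half-square, $u^h$ is a Hölder continuous function of $y=(U(X),Y)$, with a fixed exponent and constant $C/h$. Its domain is a rectangle, which we triangulate along $\Gamma$. Theorem 3.5, (4.3), Lemma 4.2(i) and Lemma 5.1 emulate it there with the accuracy in (5.1). We feed in the emulated coordinates, clipped to the rectangle. By (4.2), the coordinate errors are harmless. The two halves are joined by the identity

$$u^h(X,Y)=u^h(\varrho(X),Y)+u^h(-\varrho(-X),Y)-u^h(0,Y).$$

Finally, we multiply by a fixed, piecewise affine partition of unity using $\widetilde\times$, and add the results. Each product vanishes outside the support of its cutoff. This proves (5.1).

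**Step 2.** By Lemma 2.2, $\|u^h\|_{W^{2,\infty}}\le Ch^{-2}$. Apply Lemma 5.2 to $h^2u^h/C$, with $\tau^2$ comparable to the right-hand side of (5.1). Then $n=O(p)$, and after rescaling we obtain a NN $\Phi$ with

$$\|u^h-\mathrm R(\Phi)\|_{W^{1,\infty}(\Omega)}\le Ch^{-2}\tau .$$

In Setting (F), take $\Phi_p:=\Phi$ and $\chi:=1$. In Setting (P), let $\chi:=\min\{1,D/h\}$, which is realized by a NN of bounded size, and let $\Phi_p$ realize $\widetilde\times(\chi,\mathrm R(\Phi))$ with accuracy $\tau$. This function vanishes outside $\Omega$. In both settings,

$$\|\chi u^h-\mathrm R(\Phi_p)\|_{W^{1,\infty}(\Omega)}\le Ch^{-3}\tau\le Ch^{-3-d/4}e^{-\gamma p/2}.$$

For small $\gamma'$, the right-hand side is exponentially small in $p$. Lemma 4.1 completes the proof. □

## 6 Conclusions and Further Directions

The exponential rates obtained in [20] for individual singular and layer functions hold for complete solutions of convection–diffusion–reaction problems, on polytopes of any dimension and for a broad class of plane flows. They follow from one regularity statement that is uniform in both perturbation parameters. The proof does not require the individual layers to be identified.

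Several questions remain. We do not claim that the exponent $1/(2d)$ is optimal, and the constants depend on the dimension and the geometry. In Setting (F) we constructed networks but not conforming curved meshes, and the networks satisfy the boundary condition only approximately. Our deformations do not cover degenerate stagnation points such as no-slip walls, plane winds without a stream function, or winds of variable direction for $d\ge3$. Proposition 3.2 uses none of these restrictions, so it remains available wherever suitable deformations can be constructed.
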